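# An asymptotically optimal concentration inequality with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest possible upper and lower tail probabilities of a self-bounding function with mean $v$, up to a factor $1+O(v^{-1/5})$ that is uniform over all integer thresholds. The proof rests on an explicit Gaussian isoperimetric inequality for these functions. We apply the results to configuration functions, combinatorial entropies and learning theory.

## 1 Introduction

Boucheron, Lugosi and Massart [7] proved that self-bounding functions of independent random variables obey the Chernoff bounds of a Poisson variable with the same mean. The exponent in their inequality is optimal, but the probability can be overestimated by an unbounded factor. Three lines of work bear on the size of the true worst case:

(1) the entropy method, which has given moment inequalities and versions of [7] under weaker hypotheses, see [6], [8], [9], Maurer [16], McDiarmid and Reed [18], and Crowley and Esnaola [11];

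(2) refinements of Chernoff bounds by polynomial factors, see Talagrand [22] and Bentkus [3] for sums and martingales, and Arratia and Baxendale [1] for the bounded size bias couplings of Ghosh and Goldstein [13], which are compared with self-bounding functions in [2];

(3) discrete isoperimetry, see Margulis [15], Talagrand [20], Bobkov [4], Bobkov and Götze [5], and Tillich and Zémor [23].

Here we identify the worst case asymptotically, for both tails and at every scale of deviation. It is given by a truncated Poisson variable. The main tool is a Margulis-type inequality with the best constant, valid for every product measure on a finite set.

Section 2 states the results and shows that they are optimal. Section 3 treats configuration functions and deviations from the median. Sections 4 and 5 give data-dependent bounds for combinatorial entropies and Rademacher averages. The main proofs are in the Appendix.

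## 2 Optimal tail bounds for nonnegative functionals

Let $X_1,\dots,X_n$ be independent, and let $Z$ be a nonnegative integrable function of them. We call $Z$ *self-bounding* if, for each $i$, there is a measurable function $Z^{(i)}$ of $(X_j)_{j\ne i}$ such that

$$0\le Z-Z^{(i)}\le 1\qquad (1\le i\le n) \tag{1}$$

and

$$\sum_{i=1}^n\bigl(Z-Z^{(i)}\bigr)\le Z. \tag{2}$$

Throughout, $v=\mathbb E Z>0$. The main theorem of [7] bounds $\mathbb P[Z\ge k]$ for $k>v$, and $\mathbb P[Z\le k]$ for $0\le k<v$, by

$$e^{k-v}(v/k)^k. \tag{3}$$

Let $N_m$ denote a Poisson variable with mean $m$.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every self-bounding $Z$ and every integer $k\ge0$. If $k>v$, and $m$ is defined by $\mathbb E\min(N_m,k)=v$, then*

$$\mathbb P[Z\ge k]\le\bigl(1+Cv^{-1/5}\bigr)\,\mathbb P[N_m\ge k]. \tag{4}$$

*If $k<v$, and $m$ is defined by $\mathbb E\max(N_m,k)=v$, then*

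$$\mathbb P[Z\le k]\le\bigl(1+Cv^{-1/5}\bigr)\,\mathbb P[N_m\le k]. \tag{5}$$

*For no pair $(v,k)$ can the factor $1+Cv^{-1/5}$ be replaced by a number smaller than $1$.*

The proof uses an inequality with explicit constants. Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $\bar\Phi=1-\Phi$ and

$$\psi(s)=\mathbb E(s-G)_+=s\Phi(s)+\varphi(s).$$

**Theorem 2** *Let $Z$ be self-bounding. Suppose that $0\le x\le y$ and $a\le b$ satisfy*

$$\mathbb P[Z\le x]\ge\Phi(a),\qquad \mathbb P[Z\ge y]\ge\bar\Phi(b).$$

*Then*

$$y-x\le(b-a)\Bigl(\sqrt x+4\max(|a|,|b|)+4\Bigr)+2. \tag{6}$$

We shall use the quantile function $Q(u)=\inf\{t:\mathbb P[Z\le t]\ge\Phi(u)\}$. The variable $Q(G)$ has the law of $Z$, and

$$\mathbb P[Z\le Q(u)]\ge\Phi(u),\qquad \mathbb P[Z\ge Q(u)]\ge\bar\Phi(u).$$

**Corollary 1** *Let $Z$ be self-bounding, $x\ge0$ and $s\in\mathbb R$. If $\mathbb P[Z\ge x]\ge\bar\Phi(s)$, then*

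$$x-v\le\psi(s)\sqrt x+4(s_++2)^2.$$

*If $\mathbb P[Z\le x]\ge\bar\Phi(s)$, the same bound holds for $v-x$.*

**Proof.** In the first case $Q(u)\ge x$ for $u>s$. For $u\le s$ with $Q(u)<x$, apply Theorem 2 to the points $Q(u)$ and $x$. For every $u$ we obtain

$$x-Q(u)\le(s-u)_+\Bigl(\sqrt x+4(|u|+s_++1)\Bigr)+2.$$

In the second case the same argument bounds $Q(-u)-x$ by the same quantity. Set $u=G$ and take expectations. By the Cauchy–Schwarz inequality, the terms other than $\psi(s)\sqrt x$ contribute at most $4(s_++1)(s_++2)+2\le4(s_++2)^2$. □

**Remarks.** 1. We prove the last assertion of Theorem 1. The means $\mathbb E\min(N_m,k)$ and $\mathbb E\max(N_m,k)$ increase continuously in $m$, with ranges $(0,k)$ and $(k,\infty)$, so $m$ is well defined. Let $S$ be a sum of $n$ independent Bernoulli($p$) variables. Both $\min(S,k)$ and $\max(S,k)$ are self-bounding, with $Z^{(i)}$ obtained by omitting the $i$th summand. Choose $p$ so that the mean is exactly $v$. As $n\to\infty$ we have $np\to m$, and the tail probability tends to the Poisson probability in (4) or (5).

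2. Suppose that $v\to\infty$ and $|k-v|/\sqrt v\to z>0$. The bounds of Theorem 1 tend to $\bar\Phi(\psi^{-1}(z))$, whereas (3) tends to $e^{-z^2/2}$. The ratio of these limits grows like $z\sqrt{2\pi}$.

Replacing the exponential in Markov's inequality by another convex function cannot close the gap. Any bound on the expectation of that function must cover binomial variables, so this method cannot go below $\inf_{c<z}\mathbb E(G-c)_+/(z-c)$ in the limit. Numerically:

| | $z=1$ | $z=2$ | $z=3$ |
|---|---|---|---|
| bound (3) | 0.607 | 0.135 | 0.0111 |
| limit of the convex function method | 0.381 | 0.058 | 0.0035 |
| Theorem 1 (optimal) | 0.184 | 0.023 | 0.0014 |

3. Truncation plays the same role for Lipschitz functions of a Gaussian vector. There, deviations from the mean are extremal for distances to half-spaces; see Dzindzalieta [12].

4. We have not computed $C$, and we do not know whether (4) and (5) hold with factor $1$. For small $v$, the bound (3) may be the better one. It also follows from Lemma 2 below, by [1, Theorem 1.3].

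## 3 Configuration functions

Consider a property of finite sequences that passes to subsequences. Its *configuration function* is the largest length of a subsequence of $(X_1,\dots,X_n)$ having the property. Examples include the length of a longest increasing subsequence, the independence number of a random graph, and the empirical VC dimension.

Configuration functions are self-bounding [7, Section 3], so Theorem 1 applies. It remains optimal in this smaller class. Indeed, for $n\ge k$, the examples of Remark 1 come from the properties "at most $k$ terms, all equal to 1" and "at most $k$ terms, or all terms equal to 1".

For a median $M$ of a configuration function, Talagrand [21, Section 7] bounded the probabilities of deviating upwards and downwards by $t$ by $2e^{-t^2/(4(M+t))}$ and $2e^{-t^2/(4M)}$, respectively. Theorem 2 gives the normal tail itself.

**Theorem 3** *Let $M$ be a median of a self-bounding function $Z$. For $s\ge0$ put $t=s\sqrt M+4s^2+4s+2$. Then*

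$$\mathbb P[Z>M+t]\le\bar\Phi(s),\qquad \mathbb P[Z<M-t]\le\bar\Phi(s).$$

*Moreover, $|\mathbb EZ-M|\le\sqrt{M/(2\pi)}+16$.*

**Proof.** Theorem 2 with $(a,b)=(0,s)$ gives $Q(s)\le M+t$. With $(a,b)=(-s,0)$ it gives $Q(-s)\ge M-t$. The last statement is Corollary 1 with $x=M$ and $s=0$. □

Binomial variables close to $N_m$, with $m\to\infty$, show that $\bar\Phi(s)$ cannot be lowered. The variables $\min(N_k,k)$ show in the same way that the coefficient $1/\sqrt{2\pi}$ is optimal.

## 4 Combinatorial entropies

Let $T$ be the number of subsets of the sample cut out by a nonempty class of sets, and let $H=\log_2T$ be the VC entropy. Han's inequality implies that $H$ is self-bounding [7, Section 4]. The same holds for every combinatorial entropy of [7] with increments at most one, such as the binary logarithm of the number of increasing subsequences. Theorems 1–3 therefore apply to these quantities.

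In statistical applications one observes $H$ and wants an upper bound on its mean.

**Theorem 4** *Let $H$ be such a combinatorial entropy, or any self-bounding function. Let $\delta\in(0,1/2]$ and $s=\Phi^{-1}(1-\delta)$. With probability at least $1-\delta$,*

$$\mathbb EH\le H+\psi(s)\sqrt H+4(s+2)^2. \tag{7}$$

*Over the class of self-bounding functions, the coefficient $\psi(s)$ cannot be decreased, whatever function of $\delta$ replaces the last term.*

**Proof.** Apply Corollary 1 with $x=Q(-s)$. Then (7) holds on the event $\{H\ge x\}$, whose probability is at least $1-\delta$.

For optimality, fix $s'<s$, put $m=k+s'\sqrt k$, and consider $\max(N_m,k)$, approximated as in Remark 1. As $k\to\infty$, it equals $k$ with probability tending to $\bar\Phi(s')>\delta$. Its mean is $k+(\psi(s')+o(1))\sqrt k$. Every admissible coefficient is thus at least $\psi(s')$. Let $s'\uparrow s$. □

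For $\delta=0.05$ the coefficient in (7) is about $1.67$. Inverting (3) gives $\sqrt{2\log20}\approx2.45$. Since $\log\mathbb ET\le\mathbb E\log_2T$ by [7, Section 4], the right side of (7) also bounds the annealed entropy $\log\mathbb ET$.

## 5 Learning and data-dependent penalties

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample, and let $\mathcal F$ be a countable class of classifiers. Write $L(f)$ for the error probability of $f$ and $\widehat L(f)$ for its empirical error. With independent random signs $\varepsilon_i$, put

$$\mathcal R=\mathbb E_\varepsilon\sup_{f\in\mathcal F}\sum_{i=1}^n\varepsilon_i\mathbf 1\{f(X_i)\ne Y_i\}.$$

**Theorem 5** *With $\delta$ and $s$ as in Theorem 4, with probability at least $1-2\delta$ every $f\in\mathcal F$ satisfies*

$$L(f)\le\widehat L(f)+\frac2n\Bigl(\mathcal R+\psi(s)\sqrt{\mathcal R}+4(s+2)^2\Bigr)+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

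**Proof.** Symmetrization and the bounded differences inequality [17] give

$$\sup_f\bigl(L(f)-\widehat L(f)\bigr)\le\frac2n\mathbb E\mathcal R+\sqrt{\frac{\log(1/\delta)}{2n}}$$

with probability at least $1-\delta$. The variable $\mathcal R$ is self-bounding [8], so Theorem 4 bounds its mean. □

## Appendix: Proofs of Theorems 1 and 2

We first reduce to finite spaces. The variable $Z$ is measurable with respect to a $\sigma$-field generated by countably many rectangles. Hence there are finite $\sigma$-fields $\mathcal G_{i,l}\subset\sigma(X_i)$, increasing in $l$, such that, with $\mathcal G_l=\bigvee_i\mathcal G_{i,l}$,

$$Z_l=\mathbb E[Z\mid\mathcal G_l]\longrightarrow Z\quad\text{in }L^1.$$

By independence, $\mathbb E[Z^{(i)}\mid\mathcal G_l]$ does not depend on coordinate $i$. Conditions (1) and (2) are linear, so $Z_l$ is self-bounding with mean $v$.

Below, a *finite product space* is a finite set $\Omega=\Omega_1\times\dots\times\Omega_n$ with a product probability measure that charges every point.

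For $A\subset\Omega$, let $\sigma(A)$ be the probability of the set of points outside $A$ that can be moved into $A$ by changing one coordinate. Put

$$\alpha(A)=\sum_{i=1}^n\mathbb P\{\omega\in A:\ \text{some change of }\omega_i\text{ takes }\omega\text{ out of }A\}.$$

Let $I=\varphi\circ\Phi^{-1}$ and $\eta(p)=-(1-p)\log(1-p)$, extended continuously to $[0,1]$. Both vanish at the endpoints, and

$$I''=-1/I,\qquad \eta''(p)=-1/(1-p).$$

**Lemma 1** *For every subset $A$ of a finite product space, with $p=\mathbb P[A]$,*

$$\bigl(\alpha(A)+\eta(p)\bigr)\,\sigma(A)\ge I(p)^2. \tag{8}$$

Lower bounds for the product of an edge boundary and a vertex boundary go back to Margulis [15]. Induction over sections follows Talagrand [20], and the use of $I$ follows Bobkov [4]; see also [5], [23]. We need the constant $1$ in (8), which the sets $\{S\ge k\}$ of Remark 1 attain asymptotically.

**Proof.** We use induction on $n$. The cases $p\in\{0,1\}$, which include $n=0$, are trivial. Assume $0<p<1$.

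Order the sections of $A$ along the last coordinate by increasing probability. Assign them consecutive subintervals of $(0,1]$, with lengths given by the law of that coordinate. Let $p_t,\alpha_t,\sigma_t$ be the quantities associated with the section at $t$, and write $p_0$ for the smallest value of $p_t$. Comparing each section with the first and the last one gives

$$\alpha(A)\ge\int_0^1(\alpha_t+p_t-p_0)\,dt,\qquad \sigma(A)\ge\int_0^1\tilde\sigma_t\,dt, \tag{9}$$

where $\tilde\sigma_t=\max(\sigma_t,p_1-p_t)$.

Let $\bar p=\bar p(t)$ and $\bar\sigma=\bar\sigma(t)$ be the averages over $(0,t]$ of the step functions $p_\cdot$ and $\tilde\sigma_\cdot$. Then $\bar p\le p<1$. Also $\bar\sigma>0$: either $p_0<p_1$, or the first section has probability $p$ and hence a nonempty boundary. Define

$$\Psi(t)=t\left(\frac{I(\bar p)^2}{\bar\sigma}-\eta(\bar p)\right).$$

This function is continuous and $\Psi(0+)=0$. By (9), it suffices to show that in the interior of each subinterval

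$$\Psi'(t)\le\alpha_t+p_t-p_0. \tag{10}$$

On subintervals where $p_t=0$ we have $\Psi=0$. Elsewhere put

$$u=p_t-\bar p,\qquad q=1-\bar p,\qquad \lambda=I(\bar p)/\bar\sigma.$$

Since $\bar\sigma\ge p_1-\bar p$, we have $0\le u\le\min(\bar\sigma,q,p_t-p_0)$. Using $t\bar p'=u$ and $t\bar\sigma'=\tilde\sigma_t-\bar\sigma$, and then Taylor's formula, we find

$$\begin{aligned}\Psi'(t)&=2\lambda\bigl(I(\bar p)+uI'(\bar p)\bigr)-\bigl(\eta(\bar p)+u\eta'(\bar p)\bigr)-\lambda^2\tilde\sigma_t\\&=\bigl[2\lambda I(p_t)-\eta(p_t)-\lambda^2\tilde\sigma_t\bigr]+2\lambda B_1-B_2,\end{aligned}$$

where

$$B_1=\int_0^u\frac{u-r}{I(\bar p+r)}\,dr,\qquad B_2=\int_0^u\frac{u-r}{q-r}\,dr.$$

By the induction hypothesis and the arithmetic–geometric mean inequality, the bracket is at most $\alpha_t$. This proves (10) if $u=0$.

Suppose $u>0$. Concavity of $I$ gives $I(\bar p+r)\ge I(\bar p)(q-r)/q$, so

$$2\lambda B_1\le\frac{2q}{\bar\sigma}B_2\le\frac{2q}{u}B_2.$$

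The integrand of $B_2$ is concave in $r$. Its average is therefore at most its value at $u/2$, which gives $B_2\le u^2/(2q-u)$. Hence $2\lambda B_1-B_2\le u\le p_t-p_0$, proving (10). □

**Proof of Theorem 2.** We may assume $L=y-x-2>0$. It is enough to treat finite product spaces. Indeed, for small $\epsilon>0$ and large $l$, the variable $Z_l$ satisfies the hypotheses with $x+\epsilon$, $y-\epsilon$, $a-\epsilon$, $b+\epsilon$.

Put $\Delta=b-a$, $R=\max(|a|,|b|)$ and $J=[x+1,y-1)$. Let $F$ be the distribution function of $Z$ and $z(t)=\Phi^{-1}(F(t))$. On $[x,y)$, the function $z$ is nondecreasing with values in $[a,b]$. For $t\in J$ put

$$A_t=\{Z>t\},\qquad \varphi_1(t)=\max_{[z(t-1),z(t)]}\varphi,\qquad \varphi_2(t)=\max_{[z(t),z(t+1)]}\varphi.$$

Lemma 1 and the Cauchy–Schwarz inequality give

$$\left(\int_J\frac{\varphi(z(t))}{\sqrt{\varphi_1\varphi_2}}\,dt\right)^2\le\int_J\frac{\sigma(A_t)}{\varphi_1}\,dt\ \int_J\frac{\alpha(A_t)+F(t)\log(1/F(t))}{\varphi_2}\,dt. \tag{11}$$

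We estimate each term. If $g$ is nondecreasing on $[x,y)$, the integrals over $J$ of $g(t)-g(t-1)$ and of $g(t+1)-g(t)$ telescope, and each is at most $\sup g-\inf g$.

By (1), changing one coordinate changes $Z$ by at most one. Thus $\sigma(A_t)\le F(t)-F(t-1)$, and

$$\int_J\frac{\sigma(A_t)}{\varphi_1}\,dt\le\int_J\bigl(z(t)-z(t-1)\bigr)\,dt\le\Delta. \tag{12}$$

Next, $\alpha(A_t)\le\sum_i\mathbb P[Z^{(i)}\le t<Z]$. Given the sample, choose $V$ uniformly in $[F(Z-),F(Z)]$. Then $V$ is uniform on $[0,1]$. If $t\in J$ and $Z^{(i)}\le t<Z$, then $Z\le t+1<y$ and $F(t)\le V\le F(t+1)$. In particular $\varphi_2(t)\ge I(V)$. Integrating first in $t$ and using (2),

$$\int_J\frac{\alpha(A_t)}{\varphi_2}\,dt\le\mathbb E\left[\sum_i\bigl(Z-Z^{(i)}\bigr)\frac{\mathbf 1\{Z<y,\ \Phi(a)\le V\le\Phi(b)\}}{I(V)}\right]\le y\int_{\Phi(a)}^{\Phi(b)}\frac{dq}{I(q)}=y\Delta. \tag{13}$$

For every real $u$,

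$$\Phi(u)\log(1/\Phi(u))\le(2+|u|)\varphi(u).$$

For $u\ge0$, the left side is at most $\bar\Phi(u)\le\sqrt{\pi/2}\,\varphi(u)$. For $u<0$, write $\log(1/\Phi(u))=\log2+\int_u^0\varphi/\Phi$, and use that $\varphi/\Phi$ is decreasing and exceeds $\log 2$ at $0$. Consequently

$$\int_J\frac{F(t)\log(1/F(t))}{\varphi_2}\,dt\le(2+R)L. \tag{14}$$

Finally, writing $u_-=\max(-u,0)$,

$$\log\frac{\varphi_1(t)\varphi_2(t)}{\varphi(z(t))^2}=\frac{z(t)_+^2-z(t-1)_+^2}{2}+\frac{z(t)_-^2-z(t+1)_-^2}{2}.$$

The integral of this over $J$ is at most $\int_a^b|u|\,du\le R\Delta$. Since $e^{-w/2}\ge1-w/2$, the integral on the left of (11) is at least $L-R\Delta/2$.

If $L\ge R\Delta/2$, then (11)–(14) give $(L-R\Delta/2)^2\le y\Delta^2+(2+R)\Delta L$, and so

$$L^2\le y\Delta^2+(2R+2)\Delta L.$$

The last inequality also holds, trivially, if $L<R\Delta/2$. Substituting $y=x+2+L$ and using $\Delta\le2R$,

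$$L^2\le(x+2)\Delta^2+(4R+2)\Delta L.$$

Hence $L\le\Delta(\sqrt{x+2}+4R+2)\le\Delta(\sqrt x+4R+4)$, which is (6). □

Far from the mean, the normal approximation is too coarse. There we use the following auxiliary fact, which says that $Z$ has a bounded size bias coupling. Its proof is a discrete $L^\infty$ transport argument. Bounds of this kind for log-concave measures appear in [14].

**Lemma 2** *If $Z$ is self-bounding, then for every real $t$,*

$$\mathbb E[Z\mathbf 1\{Z\ge t+1\}]\le v\,\mathbb P[Z\ge t],\qquad \mathbb E[Z\mathbf 1\{Z>t+1\}]\le v\,\mathbb P[Z>t].$$

**Proof.** It suffices to prove $\mathbb E[Zg(Z)]\le v\,\mathbb Eg(Z+1)$ for bounded continuous nondecreasing $g$. By the reduction above, we may work on a finite product space.

For a function $f$ on one factor, define

$$c(f)=\frac{\mathbb E[f-\min f]}{\mathbb P[f=\min f]},\qquad Wf=f-\min f-c(f)\mathbf 1\{f=\min f\}.$$

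Then $\mathbb EWf=0$, $Wf\le f-\min f$, and $\mathbb E[fWf]=\mathbb E(f-\min f)^2$. Moreover, if $f\le h$ everywhere and $f(\xi)=h(\xi')$, then

$$Wh(\xi')\le Wf(\xi)-(\min h-\min f). \tag{15}$$

This is immediate if $f(\xi)>\min f$. Otherwise $f(\xi)=\min f=\min h=h(\xi')$. In that case $\{h=\min h\}\subset\{f=\min f\}$, so $c(f)\le c(h)$, which is (15).

On the product space, let $W_i$ denote $W$ acting on coordinate $i$, and let $f_i$ denote the minimum of $f$ over that coordinate. Write $x\sim y$ if the points $x,y\in\Omega$ differ in at most one coordinate.

Consider nonnegative measures $\pi$ on the pairs $x\sim y$ whose first marginal is $Z\,d\mathbb P$. Denote the second marginal by $\rho\,d\mathbb P$. By compactness, we can choose $\pi$ to minimize $\mathbb E\rho^2$. Put

$$U(x)=\min_{y\sim x}\rho(y),\qquad D(x)=\max_i\bigl(U(x)-U_i(x)\bigr).$$

If $\pi(x,y)>0$, then $\rho(y)=U(x)$. Otherwise, redirecting a small mass to a minimizing neighbour of $x$ would decrease $\mathbb E\rho^2$.

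Fix such a pair. Giving $x_i$ and $y_i$ the same new value preserves the relation $\sim$. We may therefore apply (15) to $U$ on the $i$th line through $x$ and $\rho$ on the $i$th line through $y$:

$$W_i\rho(y)\le W_iU(x)-\gamma_i,\qquad \gamma_i=\rho_i(y)-U_i(x)\ge0.$$

Choose $j$ such that $x$ and $y$ agree outside coordinate $j$. Then $\rho_j(y)\ge U(x)$, so $\gamma_j\ge U(x)-U_j(x)$. For $i\ne j$ we have $\rho_i(y)\ge U(y)\ge U_j(x)$, so $\gamma_j+\gamma_i\ge U(x)-U_i(x)$. Hence $\sum_i\gamma_i\ge D(x)$.

Summing over $i$ and integrating against $\pi$ gives

$$\sum_i\mathbb E(\rho-\rho_i)^2\le\sum_i\mathbb E[ZW_iU]-\mathbb E[ZD].$$

Since $W_iU$ has mean zero in coordinate $i$,

$$\mathbb E[ZW_iU]=\mathbb E[(Z-Z^{(i)})W_iU]\le\mathbb E[(Z-Z^{(i)})D].$$

By (2), it follows that $\rho=\rho_i$ for all $i$. Thus $\rho$ is constant, and its value is $v$. As $Z(x)\le Z(y)+1$ whenever $x\sim y$,

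$$\mathbb E[Zg(Z)]=\sum_{x,y}\pi(x,y)g(Z(x))\le\sum_{x,y}\pi(x,y)g(Z(y)+1)=v\,\mathbb Eg(Z+1).\qquad\square$$

From now on $C$ denotes absolute constants, which may change from line to line. We use two classical estimates for the Poisson law. The Berry–Esseen theorem in $L^1$ [10, Chapter 4] gives, for every $1$-Lipschitz $g$,

$$|\mathbb Eg(N_m)-\mathbb Eg(m+\sqrt m\,G)|\le C. \tag{16}$$

For $m\ge1$, $r\le m^{1/6}$, and either choice of sign,

$$\mathbb P\bigl[\pm(N_m-m)\ge r\sqrt m\bigr]\ge\bar\Phi(r)\left(1-C\frac{1+r_+^3}{\sqrt m}\right). \tag{17}$$

This is the Berry–Esseen theorem for $r\le1$, and Cramér's moderate deviation theorem for $r>1$ [19, Chapters V and VIII]. Noninteger $m$ is covered by comparison with the adjacent integers.

For an integer $k\ge0$ with $k\ne v$, write $P_k(Y)=\mathbb P[Y\ge k]$ if $k>v$, and $P_k(Y)=\mathbb P[Y\le k]$ if $k<v$.

**Lemma 3** *Let $Z$ be self-bounding and $\kappa=\mathbb E(Z-v)_+/\mathbb E(N_v-v)_+$. Then $\kappa\le\min(e^v,1+Cv^{-1/2})$, and*

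$$P_k(Z)\le\kappa\left(1+\frac{v}{(k-v)^2}\right)P_k(N_v). \tag{18}$$

**Proof.** We have $\mathbb E(Z-v)_+=\mathbb E(v-Z)_+\le v$ and $\mathbb E(v-N_v)_+\ge ve^{-v}$. Thus $\kappa\le e^v$.

For the other bound on $\kappa$, we may assume that $v$ is large and $Z$ is not constant. Define $c$ by $\Phi(c)=\mathbb P[Z\le v]$, and let $G'$ be an independent copy of $G$. Since $Q(G')\le v$ when $G'\le c$, Theorem 2 gives

$$\mathbb E(Z-v)_+=\mathbb E\bigl[(Q(G)-Q(G'))\mathbf 1\{G'\le c<G\}\bigr]\le\sqrt v\,\varphi(c)+C.$$

By (16), $\mathbb E(N_v-v)_+\ge\sqrt v\,\varphi(0)-C$. Hence $\kappa\le1+Cv^{-1/2}$.

For (18) we adapt the recursion of [1] to centered truncated means. Suppose $k>v$, and put $T(j)=\mathbb E[(Z-v)\mathbf 1\{Z\ge j\}]$. Lemma 2 says that $T(j)\le\mathbb E[Z\mathbf 1\{j\le Z<j+1\}]$. For integers $j\ge v$ it follows that

$$T(j)-T(j+1)=\mathbb E[(Z-v)\mathbf 1\{j\le Z<j+1\}]\ge(1-v/j)T(j).$$

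So $T(j+1)\le(v/j)T(j)$, with equality when $Z$ is replaced by $N_v$. Starting from $T(\lceil v\rceil)\le\mathbb E(Z-v)_+$, we obtain

$$(k-v)P_k(Z)\le T(k)\le\kappa\,\mathbb E[(N_v-v)\mathbf 1\{N_v\ge k\}]\le\kappa\Bigl(k-v+\frac v{k-v}\Bigr)P_k(N_v).$$

The last step sums a geometric series, using $\mathbb P[N_v\ge j+1]\le(v/k)\mathbb P[N_v\ge j]$ for $j\ge k$.

If $k<v$, put instead $T(j)=\mathbb E[(v-Z)\mathbf 1\{Z\le j\}]$. Lemma 2 gives $T(j)\le\mathbb E[Z\mathbf 1\{j<Z\le j+1\}]$. For $1\le j+1\le v$ it follows that

$$T(j+1)-T(j)\ge\Bigl(\frac v{j+1}-1\Bigr)T(j).$$

So $T(j)\le\frac{j+1}{v}T(j+1)$, again with equality for $N_v$. Descending from $\lfloor v\rfloor$, and using $\mathbb P[N_v\le j-1]\le(k/v)\mathbb P[N_v\le j]$ for $j\le k$, we get

$$(v-k)P_k(Z)\le\kappa\,\mathbb E[(v-N_v)\mathbf 1\{N_v\le k\}]\le\kappa\Bigl(v-k+\frac k{v-k}\Bigr)P_k(N_v).$$

This implies (18). □

**Proof of Theorem 1.** Optimality was shown in Remark 1. We have $m\ge v$ when $k>v$, and $m\le v$ when $k<v$. In both cases

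$$P_k(N_v)\le P_k(N_m).$$

Fix a sufficiently large absolute constant $v_0$.

Suppose first that $v\le v_0$. If $|k-v|\ge\sqrt v$, Lemma 3 gives $P_k(Z)\le2e^{v_0}P_k(N_m)$. Otherwise $k$ is bounded, and either $k=0$ or $v\ge1/3$. Then $P_k(N_m)\ge\mathbb P[N_v=k]$ is bounded below by a positive constant. Both cases are covered by a large enough $C$.

Suppose next that $v>v_0$ and $|k-v|\ge v^{3/5}$. Then (4) and (5) follow directly from Lemma 3.

It remains to treat $v>v_0$ and $|k-v|<v^{3/5}$, so that $k\ge v/2$. If $m<v/4$, then $k<v$ and Chebyshev's inequality gives $P_k(N_m)\ge1-4/v$, which suffices. Assume $m\ge v/4$, and put

$$r=\frac{k-m}{\sqrt m}\quad\text{if }k>v,\qquad r=\frac{m-k}{\sqrt m}\quad\text{if }k<v.$$

Then $r\le|k-v|/\sqrt m\le2v^{1/10}$, and (17) gives

$$\bar\Phi(r)\le(1+Cv^{-1/5})P_k(N_m). \tag{19}$$

Since $\mathbb EZ=v$, we have $P_k(Z)<1$. By (19), we may assume that $P_k(Z)=\bar\Phi(s)$ for some real $s<r$.

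By the definition of $m$, the number $|k-v|$ equals $\mathbb E(k-N_m)_+$ if $k>v$, and $\mathbb E(N_m-k)_+$ if $k<v$. Hence (16) and Corollary 1 give

$$\sqrt m\,\psi(r)-C\le|k-v|\le\sqrt k\,\psi(s)+4(r_++2)^2.$$

Now $|\sqrt m-\sqrt k|\le|r|$ and $|r|\psi(r)\le C(1+r_+^2)$. As $\psi'=\Phi$, we obtain

$$\int_s^r\Phi(u)\,du=\psi(r)-\psi(s)\le C\frac{1+r_+^2}{\sqrt k}\le Cv^{-3/10}.$$

The usual bound for Mills' ratio gives $\varphi(u)/\bar\Phi(u)\le C(1+|u|)\Phi(u)$ for all real $u$. Splitting the next integral at $-v^{1/10}$,

$$\log\frac{\bar\Phi(s)}{\bar\Phi(r)}=\int_s^r\frac{\varphi(u)}{\bar\Phi(u)}\,du\le2\Phi(-v^{1/10})+Cv^{1/10}\int_s^r\Phi(u)\,du\le Cv^{-1/5}.$$

Together with (19), this proves (4) and (5). □
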